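# Smoothed Analysis with Adaptive Adversaries via Short Subsequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Haghtalab, Roughgarden and Shetty proved that every class of finite VC dimension can be learned online against an adaptive adversary whose distributions have density at most $1/\sigma$. Their proof couples the adversary's sequence with a longer independent sequence and then applies uniform convergence. Later simplifications keep both steps.

We give a proof that needs neither. Any $m$ of the adversary's points have joint density at most $\sigma^{-m}$, so an event witnessed by $m$ points can be ruled out by a union bound. We recover all three upper bounds of that paper, each in a somewhat sharper form.

- **Online learning (the main theorem).** For VC dimension $d$, the expected regret is at most $\sqrt{TL/2}+4L$, where $L=d\ln\frac{4eT}{\sigma d}$. The only outside results used are the Sauer–Shelah lemma and the guarantee of Hedge.
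- **Online discrepancy.** Adaptive smooth isotropic vectors in $\mathbb R^n$ can be signed with discrepancy $O\big(\sqrt{\ln(T/\sigma)}\,\ln(nT)\big)$.
- **Dispersion.** The dispersion bound for adaptive smooth discontinuities follows from one volume estimate.

## 1 Introduction

**Smoothed online learning.** Even thresholds on an interval cannot be learned online in the worst case. The hard sequences, however, require the adversary to place points with ever greater precision. Smoothed analysis [ST04, RST11] limits this precision by requiring each point to come from a distribution of bounded density. Haghtalab, Roughgarden and Shetty [HRS21, Theorem 3.1] showed that finite VC dimension then suffices for learning, even if each distribution depends on the whole past. This answered a question of [RST11]. Our purpose is to give an elementary proof of their theorem.

**Why adaptivity is an obstacle.** The natural learner runs Hedge on a finite subset of the class. One must then show that, on the adversary's points, every hypothesis is close to some member of the subset. Classical VC theory proves such statements for independent points, and an adaptive adversary's points are dependent.

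The solution in [HRS21] is a coupling that embeds these points in about $(T/\sigma)\ln T$ independent ones. Block, Dagan, Golowich and Rakhlin [BDGR22] simplified the coupling. Wu, Grama and Szpankowski [WGS23] gave a more elementary analysis of the independent points. The coupling has remained the standard route: Blanchard, Shetty and Rakhlin [BSR26, Section 3.1] remark that they know no direct way to carry the analysis of Hedge on a cover over to adaptive adversaries without it.

**Our approach: paying only for the witnesses.** The whole sequence has density at most $\sigma^{-T}$, which is too large to be useful. But if two hypotheses disagree in $m$ rounds, then those $m$ points already witness the disagreement. Choosing the rounds and replacing their points by independent ones costs a factor of at most $\binom Tm\sigma^{-m}$.

To offset this cost, the learner draws $N$ independent points and keeps one hypothesis for each labeling of them. By symmetry, $m$ further independent points are unlikely all to separate two hypotheses with the same labeling. This gains a factor of $\binom{N+m}{m}$, at the price of a count of labelings. For $N\ge 2T/\sigma$ the gain exceeds the cost by a factor of $2^m$, which overcomes the count once $m$ is of order $d\ln\frac{T}{\sigma d}$.

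### 1.1 Summary of Results

| Problem | [HRS21] | This paper |
|---|---|---|
| Regret | $\tilde O(\sqrt{TL}+L)$ | $\sqrt{TL/2}+4L$ |
| Discrepancy | $O(\ln^2(nT/\sigma))$ | $O(\sqrt{\ln(T/\sigma)}\,\ln(nT))$ |
| Dispersion at width $\sigma(T\ell)^{\alpha-1}$ | $\tilde O\big((T\ell)^\alpha\ln\frac1\delta+\ln\frac1\sigma\big)$ | $O\big((T\ell)^\alpha+\ln\frac1{\sigma\delta}\big)$ |

*Table 1. Here $L=d\ln\frac{4eT}{\sigma d}$. In the last row, each function has $\ell$ discontinuities, $\alpha\ge 1/2$, and $\delta$ is the failure probability.*

Let $\mathcal U$ be a known probability measure on a domain $\mathcal X$, such as the uniform distribution, and let $\sigma\in(0,1]$.

**Definition 1.1 (Smoothness).** A distribution $\mathcal D$ is *$\sigma$-smooth* if $\mathcal D(A)\le \mathcal U(A)/\sigma$ for every measurable $A$. Let $\mathcal F_t$ denote the history through round $t$, with $\mathcal F_0$ recording anything done before the first round. We call $x_1,\dots,x_T$ an *adaptive $\sigma$-smooth sequence* if, for each $t$, the conditional law $\mathcal D_t$ of $x_t$ given $\mathcal F_{t-1}$ is $\sigma$-smooth.

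**Online learning.** Fix a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. In round $t$ the learner draws a hypothesis $h_t$. The adversary, who sees the history but not $h_t$, chooses a distribution for $(x_t,y_t)$ with a $\sigma$-smooth marginal on $\mathcal X$. The pair is then drawn and revealed. With $\ell_t(h)=\mathbb I[h(x_t)\ne y_t]$, define

$$\mathrm{Regret}=\sum_{t=1}^T\ell_t(h_t)-\min_{h\in\mathcal H}\sum_{t=1}^T\ell_t(h).$$

As usual in VC theory, we assume that events and selections involving $\mathcal H$ are measurable.

**Theorem 3.1** (Informal). *A class of VC dimension $d$ can be learned with expected regret $O\big(\sqrt{Td\ln\frac{T}{\sigma d}}+d\ln\frac{T}{\sigma d}\big)$.*

This is the bound of [HRS21] without its hidden $\log\log$ factors. The complete proof consists of Lemma 2.1, Lemma 3.2 and Section 3.3.

**Discrepancy and dispersion.** Theorems 4.1 and 5.1 give the other two rows of Table 1, so none of the three applications needs a coupling. Since the coupling theorem is useful elsewhere, Appendix B also gives a short proof of it. We do not revisit the lower bounds of [HRS21].

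## 2 Overview of the Technique

### 2.1 The Subsequence Bound

The regret analysis deals with adaptivity only through the following lemma.

**Lemma 2.1.** *Let $x_1,\dots,x_T$ be an adaptive $\sigma$-smooth sequence, and let $S$ be an $\mathcal F_0$-measurable random variable. For fixed times $t_1<\dots<t_m$ and measurable $f\ge0$,*

$$\mathbb E\, f(S,x_{t_1},\dots,x_{t_m})\le\sigma^{-m}\,\mathbb E\int f(S,z)\,d\mathcal U^m(z).$$

*Proof.* Given $\mathcal F_{t_m-1}$, every argument of $f$ except the last is fixed, and the law of the last is at most $\mathcal U/\sigma$. So the left side is at most

$$\sigma^{-1}\,\mathbb E\int f(S,x_{t_1},\dots,x_{t_{m-1}},z_m)\,d\mathcal U(z_m).$$

Repeat for $t_{m-1},\dots,t_1$. ∎

### 2.2 A Recipe for Applying the Bound

Suppose that a failure can occur only if some length-$m$ subsequence of $x_1,\dots,x_T$, together with $S$, lies in a fixed set $B$. Apply Lemma 2.1 to the indicator of $B$ and sum over the subsequences:

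$$\Pr[\text{failure}]\le\binom Tm\sigma^{-m}\,\Pr[(S,Z)\in B],\qquad Z\sim\mathcal U^m\text{ independent of }S.\tag{1}$$

It remains to estimate a single probability about independent points. For learning, this is the probability that $m$ points all separate two hypotheses that agree on $S$. For dispersion, it is the probability that $m$ points fit in a short interval.

## 3 Regret against Adaptive Smooth Adversaries

**Theorem 3.1 (Regret bound).** *Let $\mathcal H$ have VC dimension $d$, where $1\le d\le T/\sigma$, and put $L=d\ln\frac{4eT}{\sigma d}$. There is an algorithm, playing only hypotheses from $\mathcal H$, that against every adaptive $\sigma$-smooth adversary satisfies*

$$\mathbb E[\mathrm{Regret}]\le\sqrt{TL/2}+4L.$$

The other values of $d$ are trivial. For $d=0$ the regret is zero, and for $d>T/\sigma$ it is at most $T<d$.

### 3.1 Earlier Proofs and Their Use of Independence

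The proof in [HRS21] runs Hedge on an $\epsilon$-cover of $\mathcal H$ under $\mathcal U$. It needs three further ingredients: a bound on the size of the cover, the coupling, and a variance-sensitive bound for suprema of empirical processes. The proof in [HHSY22, Appendix G] follows the same outline. The proof in [BDGR22] combines the coupling with sequential Rademacher complexity and loses logarithmic factors.

The most elementary earlier argument we know, and the closest to ours, is that of [WGS23, Proposition 19 and Lemma 21]. It keeps the coupling and the $\epsilon$-cover, and treats the independent points by a two-sample argument.

We need no coupling, covering-number theorem or uniform convergence theorem. We use only the following two textbook facts, on which the cover-based proofs also rely.

- **Sauer–Shelah lemma** [Sau72, She72]. Let $\Pi(n)$ be the largest number of labelings that $\mathcal H$ induces on an $n$-tuple of points. Then $\Pi(n)\le(en/d)^d$ for $n\ge d\ge1$.
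- **Hedge** [FS97; CL06, Theorem 2.2]. Given a finite set $\mathcal H'$, Hedge computes a distribution $p_t$ on $\mathcal H'$ from $\ell_1,\dots,\ell_{t-1}$. For every sequence of $[0,1]$-valued losses,

$$\sum_{t=1}^T\mathbb E_{h\sim p_t}\ell_t(h)\le\min_{h\in\mathcal H'}\sum_{t=1}^T\ell_t(h)+\sqrt{\tfrac T2\ln|\mathcal H'|}.$$

### 3.2 Bounding Disagreements by Counting

Set $N=\lceil2T/\sigma\rceil$ and $K=\Pi(N+T)$.

> **Algorithm.** Before the first round, draw $S\sim\mathcal U^N$. Form $\mathcal H'$ by keeping one hypothesis for each labeling of $S$ that $\mathcal H$ induces. Run Hedge on $\mathcal H'$, drawing $h_t\sim p_t$ afresh in each round.

We include $S$ in $\mathcal F_0$, so the adversary may even see it. Define

$$M=\max_{\substack{h,h'\in\mathcal H\\ h=h'\text{ on }S}}\ \big|\{t\le T:h(x_t)\ne h'(x_t)\}\big|.$$

**Lemma 3.2.** *For every integer $m\ge1$, we have $\Pr[M\ge m]\le K^2\,2^{-m}$.*

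*Proof.* Since $M\le T$, we may assume $m\le T$. Say that a set of positions $J$ is *cut out* in a tuple $w\in\mathcal X^{N+m}$ if

$$J=\{i:h(w_i)\ne h'(w_i)\}\quad\text{for some }h,h'\in\mathcal H.$$

Such a set is determined by two labelings of $w$, so at most $K^2$ sets are cut out in any tuple.

Let $B$ be the set of tuples in which the set of the last $m$ positions is cut out. The measure $\mathcal U^{N+m}$ is invariant under permuting coordinates. Hence every set of $m$ positions is cut out with the same probability, namely $\mathcal U^{N+m}(B)$. Summing over these sets gives

$$\binom{N+m}{m}\,\mathcal U^{N+m}(B)\le K^2.$$

If $M\ge m$, then some pair of hypotheses agrees on $S$ and disagrees at some times $t_1<\dots<t_m$. This says that $(S,x_{t_1},\dots,x_{t_m})\in B$. Therefore, by (1),

$$\Pr[M\ge m]\le\binom Tm\sigma^{-m}\,\frac{K^2}{\binom{N+m}{m}}\le K^2\Big(\frac{T}{\sigma N}\Big)^m\le K^2\,2^{-m}.$$

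The middle inequality uses $\binom Tm\le T^m/m!$ and $\binom{N+m}m\ge N^m/m!$. ∎

### 3.3 Proof of Theorem 3.1

The best hypothesis in hindsight agrees on $S$ with a member of $\mathcal H'$, so their total losses differ by at most $M$. Given the history, $h_t$ is independent of $(x_t,y_t)$, so $\mathbb E[\ell_t(h_t)]=\mathbb E[\mathbb E_{h\sim p_t}\ell_t(h)]$. Since $|\mathcal H'|\le K$, the guarantee of Hedge gives

$$\mathbb E[\mathrm{Regret}]\le\sqrt{\tfrac T2\ln K}+\mathbb E[M].$$

By Lemma 3.2,

$$\mathbb E[M]\le\sum_{m\ge1}\min\{1,K^22^{-m}\}\le\lceil2\log_2K\rceil+1\le3\ln K+2.$$

Finally, $d\le N+T\le4T/\sigma$, so the Sauer–Shelah lemma gives $\ln K\le L$. As $L\ge\ln(4e)>2$, we get $\mathbb E[M]\le 4L$, and the theorem follows. ∎

**Remark.** Lemma 3.2 also handles the algorithm of [HRS21], which runs Hedge on a fixed $\epsilon$-cover. Take $\epsilon=1/(2N)$ and draw $S$ only in the analysis, independently of the game. Given the play, the best hypothesis and its neighbor in the cover agree on $S$ with probability at least $1-N\epsilon=1/2$. So the expected number of rounds in which they disagree is at most $2\,\mathbb E[M]$.

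## 4 Discrepancy

Here $\mathcal U$ is uniform on the Euclidean unit ball of $\mathbb R^n$. On seeing $x_t$, the algorithm chooses a sign $\epsilon_t$, which becomes part of the history. Write $s_t=\sum_{j\le t}\epsilon_jx_j$.

**Theorem 4.1.** *Let $x_1,\dots,x_T$ be an adaptive $\sigma$-smooth sequence with $\mathbb E[x_tx_t^\top\mid\mathcal F_{t-1}]=c_tI$ for scalars $c_t$. There is a deterministic online algorithm such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\max_{t\le T}\|s_t\|_\infty\le\sqrt{2\ln(2T/\sigma)}\;\ln\frac{2eT(n+T)}{\delta}.$$

Taking $\delta=T^{-4}$ gives [HRS21, Theorem 4.1], with $\ln^{3/2}$ in place of $\ln^2$.

### 4.1 Earlier Proofs

Following [BJMSS21], the proof in [HRS21] uses a potential that averages over random test directions, and controls it through the coupling. We use the classical coordinatewise hyperbolic cosine potential. As in [BS20, BJSS20], its drift is controlled by a lower bound on $\mathbb E|\langle g,x_t\rangle|$. Smoothness in a single round supplies that bound.

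### 4.2 A First-Moment Bound from Smoothness

Set $\lambda=(2\ln(2T/\sigma))^{-1/2}<1$.

**Lemma 4.2.** *If $x$ has a $\sigma$-smooth law and $\mathbb E[xx^\top]=cI$, then $\mathbb E|\langle g,x\rangle|\ge\lambda(c-1/T)\|g\|_1$ for every $g\in\mathbb R^n$.*

*Proof.* By scaling, assume $\|g\|_2=1$. Put $Y=\langle g,x\rangle$ and $r=1/(\lambda\sqrt n)$. The cap $\{z:\|z\|_2\le1,\ \langle g,z\rangle>r\}$ is empty if $r\ge1$. Otherwise it lies in the ball with center $rg$ and radius $\sqrt{1-r^2}$. In both cases its $\mathcal U$-measure is at most $e^{-nr^2/2}=\sigma/(2T)$. The same holds for the opposite cap, so $\Pr[|Y|>r]\le1/T$.

Since $|Y|\le1$, it follows that $c=\mathbb E Y^2\le r\,\mathbb E|Y|+1/T$. Multiply by $\lambda\|g\|_1$ and use $\lambda r\|g\|_1\le1$. ∎

### 4.3 Proof of Theorem 4.1

Let $\Phi_t=\sum_{i=1}^n\cosh(\lambda s_{t,i})$. In round $t$, put $g_i=\sinh(\lambda s_{t-1,i})$ and choose $\epsilon_t$ so that $\epsilon_t\langle g,x_t\rangle\le0$. Note that $\Phi_{t-1}-n\le\|g\|_1\le\Phi_{t-1}$. Taking traces shows that $c_tn\le1$.

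For $|b|\le1$ we have $e^b\le1+b+b^2$, and hence $\cosh(a+b)\le\cosh a+b\sinh a+b^2\cosh a$. Apply this in each coordinate, and then apply Lemma 4.2:

$$
\begin{aligned}
\mathbb E[\Phi_t\mid\mathcal F_{t-1}]-\Phi_{t-1}
&\le-\lambda\,\mathbb E\big[|\langle g,x_t\rangle|\bigm|\mathcal F_{t-1}\big]+\lambda^2c_t\Phi_{t-1}\\
&\le\lambda^2\big(c_t(\Phi_{t-1}-\|g\|_1)+\|g\|_1/T\big)\\
&\le1+\Phi_{t-1}/T.
\end{aligned}
$$

Thus $\mathbb E\Phi_t+T\le(1+1/T)(\mathbb E\Phi_{t-1}+T)$. Since $\Phi_0=n$, we get $\mathbb E\Phi_t\le e(n+T)$ for all $t\le T$. By Markov's inequality and a union bound, $\max_t\Phi_t\le eT(n+T)/\delta$ with probability at least $1-\delta$. The theorem follows from $e^{\lambda\|s_t\|_\infty}\le2\Phi_t$. ∎

## 5 Dispersion of Adaptive Smooth Sequences

Let $u_1,\dots,u_T:[0,1]\to\mathbb R$ be piecewise Lipschitz, each with $\ell$ discontinuities separating its pieces. The functions are *$(w,k)$-dispersed* [BDV18] if, for every interval of width $w$, at most $k$ of them have two or more pieces meeting that interval. As in [HRS21], $\mathcal U$ is uniform on $[0,1]$, and the $n=T\ell$ discontinuities form an adaptive $\sigma$-smooth sequence.

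**Theorem 5.1.** *For $w>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the functions are $(w,k)$-dispersed, where*

$$k=\Big\lceil\max\Big\{\frac{2enw}{\sigma},\ \log_2\frac{n}{\sigma\delta}\Big\}\Big\rceil.$$

Taking $w=\sigma n^{\alpha-1}$ gives [HRS21, Theorem 5.1], which was proved there by the coupling and uniform convergence for intervals.

*Proof.* If dispersion fails, then some $k+1$ of the discontinuities lie within distance $w$ of one another. For $k+1$ independent uniform points, this has probability at most $(k+1)w^k$: choose which point is leftmost, and require the others to fall within $w$ to its right. By (1) and $k!\ge(k/e)^k$, the failure probability is at most

$$\binom n{k+1}\frac{(k+1)w^k}{\sigma^{k+1}}\le\frac n\sigma\Big(\frac{enw}{\sigma k}\Big)^k\le\frac n\sigma\,2^{-k}\le\delta.\qquad∎$$

## Appendix A. Further Related Work

**Sources of the ingredients.** Running Hedge on one representative per labeling of a sample appears in [LM09] for independent instances, and in [Bla25] for smooth ones. Both use past instances as the sample. The symmetry step in Lemma 3.2 is a form of the double-sampling argument of [VC71] and of the $\epsilon$-net theorem [HW87]. Bounding an upper tail by summing over $m$-subsets is also classical; see [SSS95]. Our contribution is the observation that these two counts can be set against each other through Lemma 2.1, so that no reduction to an independent sequence is needed.

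**Other smoothed models.** Like [HRS21], we assume that the learner knows $\mathcal U$. Without this knowledge, logarithmic dependence on $1/\sigma$ is impossible [BDGR22]. That setting is studied in [BRS24, Bla25, VBRS26]. Recent uses of the coupling in regression include [CQRZ26, CY26].

## Appendix B. The Coupling Theorem

Nothing above depends on this appendix. The construction is the rejection sampling of [BDGR22] run in reverse, using the mixture decomposition familiar from Markov chain splitting [Num78]. Reversing it removes the need for densities and for computing the law of an accepted point. This is only a small saving over an already short proof.

**Theorem B.1** ([HRS21, Theorem 2.1]). *For every integer $k\ge1$, an adaptive $\sigma$-smooth sequence can be coupled with rows $Z^{(1)},\dots,Z^{(T)}\in\mathcal X^k$ so that:*

- *(a) the sequence $x_1,\dots,x_T$ keeps its law;*
- *(b) the $Tk$ entries of the rows are independent with law $\mathcal U$;*
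- *(c) for each $t$, the entries of rows $t,\dots,T$ are independent with law $\mathcal U$ given $x_1,\dots,x_{t-1}$;*
- *(d) with probability at least $1-T(1-\sigma)^k$, every $x_t$ is an entry of $Z^{(t)}$.*

*Proof.* By smoothness, $\mathcal U=\sigma\mathcal D_t+(1-\sigma)\mathcal R_t$ for a probability measure $\mathcal R_t$. Let the adversary play unchanged, which gives (a). Once $x_t$ is drawn, fill row $t$ from left to right, using fresh randomness hidden from the players.

> With probability $\sigma$, write $x_t$ and complete the row with independent samples from $\mathcal U$. Otherwise, write a sample from $\mathcal R_t$ and apply the same rule to the rest of the row.

Condition on $\mathcal F_{t-1}$ and the earlier rows. The point $x_t$ still has law $\mathcal D_t$. We show by induction on $k$ that the row has law $\mathcal U^k$, the case $k=0$ being trivial. The first branch has law $\mathcal D_t\otimes\mathcal U^{k-1}$. By induction, the second has law $\mathcal R_t\otimes\mathcal U^{k-1}$. Their mixture is $\mathcal U^k$.

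Applying this to successive rows gives (b) and (c). The rule fails to write $x_t$ with probability $(1-\sigma)^k$, and a union bound gives (d). ∎
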